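\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\E}{\mathrm{E}}
\newcommand{\vct}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\tr}{\mathrm{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Minimax Error of IEEE 1588 Phase Synchronization, up to a Universal Factor in Packets, for Every Cascade of Independent Priority Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best accuracy with which an IEEE 1588 slave can recover its phase offset is attained by a Pitman-type minimax estimator. That estimator requires the full queuing delay distribution, and its formula does not show how the error depends on the network. We determine the minimax mean squared error, up to a universal constant factor in the number of packets, for every cascade of strict priority switches whose queuing delays are independent across switches and packets. The number of switches, their individual loads and frame size distributions, and the number of packets are arbitrary. The error is an expected electrical resistance: each wait is a resistor equal to the square of its duration, switches act in series, and packets act in parallel. The result covers known fixed delays, known delay asymmetry, and any number of past blocks of timestamps, and it shows how much history is needed. When both directions carry the same traffic, one filter that knows nothing about the network matches the minimax estimator using a universal constant times as many packets. The results extend to M/G/1 first-in-first-out switches, with constants that depend on the largest load.
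\end{abstract}

\section{Introduction}

Cellular operators commonly distribute time to base stations over the packet network that also carries their data. A designer of such a network must decide how many ordinary switches a timing path may cross, how heavily they may be loaded, and how many timing packets are needed to meet a phase requirement.

In the IEEE 1588 protocol, a slave infers its offset from the timestamps of packets exchanged with a master. This task is called \textit{phase offset estimation} (POE), and its accuracy is limited by random queuing delays. Guruswamy, Blum, Kishore and Bordogna \cite{gbkb} extended the Pitman estimator \cite{pitman} to obtain minimax estimators for POE under three observation models. They proved that the minimax mean squared error (MSE) grows at least linearly along a cascade of identical switches, and otherwise studied it by simulation. Conventional filters were nearly optimal in some of their scenarios and far from optimal in others, with no evident general rule. Two questions remain. What property of the network determines the minimax MSE? Can this MSE be approached by a slave that does not know the delay distribution?

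In this paper, we answer both questions up to universal constants, for cascades of strict priority switches with independent delays. The model is given in Section \ref{sec:model}. In Section \ref{sec:general}, we prove a lower bound for general location parameter problems and analyze a filter built from order statistics. In Section \ref{sec:poe}, we show that the two match for POE. For example, suppose that both directions carry the same traffic and that the delay asymmetry is known. Let $W_{ij}$ be the wait of packet $i$ at switch $j$. The minimax MSE $\rho(P)$ with $P$ exchanges then satisfies
\begin{equation}
R(40P)\le\rho(P),\qquad \rho(CP)\le R(P),\qquad\text{where}\quad
R(P)=\frac12\,\E\Bigg[\bigg(\sum_{i=1}^P\frac1{\sum_{j=1}^N W_{ij}^2}\bigg)^{-1}\Bigg].
\label{eq:intro}
\end{equation}
The constant $C$ does not depend on $P$, $N$, the loads or the frame sizes, and the upper bound is attained without knowledge of the network. We obtain corresponding laws for asymmetric traffic with known distributions, under all three models of \cite{gbkb}. In particular, we determine how many past blocks of timestamps can replace knowledge of the fixed delays. Section \ref{sec:fifo} treats first-in-first-out (FIFO) switches, and Section \ref{sec:examples} gives examples. All proofs are in the appendix.

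Superadditivity of the Pitman variance, which underlies the linear growth bound of \cite{gbkb}, goes back to Kagan and was strengthened in \cite{kybm}. It gives bounds in one direction only. Linear combinations of order statistics designed for a known delay distribution were studied in \cite{lest}. Effective resistance is known to give the error of linear synchronization schemes, with noise variances as resistances \cite{gk,bh}. In \eqref{eq:intro} the resistances are random and unobserved, and all estimators are allowed. The closest statistical results are those of Compton and Valiant \cite{cv} and Wang and Gao \cite{wg}. The former attain the two-point testing bound, up to logarithms, for known unimodal densities and for unknown mixtures of a bounded number of symmetric log-concave densities with a common center. They also show that such adaptation is impossible over all symmetric unimodal densities. The latter attain the bound up to constants, at a prescribed confidence level, for unknown symmetric unimodal densities with a monotone hazard rate. Cascade delays belong to none of these classes in general, since they are skewed, have an atom, and can have several modes. The weights in our filter follow the rule of \cite{wg}, and confidence levels are combined by the method of \cite{lepski,dllo}. The new ingredients are the lower bound, the proof that the lower quantiles of a cascade carry enough information to match it, and the treatment of past blocks.

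\section{System Model}\label{sec:model}

The slave collects a current block of $P$ two-way exchanges, indexed by $b=0$, and $B$ past blocks of the same size. After compensating for the known delay asymmetry, it observes
\begin{equation}
y_{i,b,1}=d+\delta_b+w_{i,b,1},\qquad y_{i,b,2}=d-\delta_b+w_{i,b,2}
\end{equation}
for $i=1,\dots,P$ and $b=0,\dots,B$. Here $d$ is the fixed delay, $\delta_b$ is the offset in block $b$, and $w_{i,b,k}$ is the queuing delay in the forward ($k=1$) or reverse ($k=2$) direction. The goal is to estimate $\delta=\delta_0$. We use the three observation models of \cite{gbkb}.
\begin{enumerate}
\item \textit{Known fixed delay model (K-model)}: $B=0$ and $d$ is known.
\item \textit{Standard model (S-model)}: $B=0$ and $d$ is unknown.
\item \textit{Multiblock model (M-model)}: $B\ge0$ is arbitrary, and $d,\delta_0,\dots,\delta_B$ are all unknown.
\end{enumerate}
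The minimax MSEs $\rho_K(P)$, $\rho_S(P)$ and $\rho_M(P)$ are the infima of $\sup\E(\hat\delta-\delta)^2$. The supremum is over the unknown parameters, and the infimum is over all estimators, which may depend on the delay distributions. Randomized estimators are allowed, but by Jensen's inequality they give no advantage in MSE.

\begin{definition}[Cascade]
A \textit{cascade delay} is a sum $w=W_1+\dots+W_N$ of independent nonnegative random variables. Its \textit{resistance} is $\Xi=W_1^2+\dots+W_N^2$. It is a \textit{priority cascade} if each $W_j$ has the form $U_jZ_j$, where $U_j$ is uniform on $(0,1)$ and independent of $Z_j\ge0$.
\end{definition}

At a non-preemptive strict priority switch with stationary cross traffic, an isolated timing packet waits only for the rest of the frame being transmitted. Thus $Z_j$ is the duration of that frame, or zero if the link is idle. By Khinchine's theorem \cite{feller}, the laws of the form $UZ$ are exactly the mixtures of an atom at zero and a nonincreasing density on $(0,\infty)$. Our assumptions on the network are as follows.
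\begin{enumerate}[(i)]
\item The queuing delays of different packets are independent, and are identically distributed within each direction.
\item The queuing delay in each direction is a priority cascade.
\end{enumerate}
The switches need not be alike, and no bounded support or moment condition is imposed. These assumptions describe cross traffic. They exclude inline traffic, which couples successive switches. We call the traffic \textit{symmetric} if the two directions have the same collection of single-switch laws.

For a cascade delay and an accuracy $h>0$, define
\begin{equation}
\phi(h)=\E\,\frac{h^2}{h^2+\Xi},\qquad \lambda(h)=-\log(1-\phi(h))\ge\phi(h).
\end{equation}
Both functions are positive and nondecreasing, and $\phi(th)\le t^2\phi(h)$ for $t\ge1$. We write $\phi_k$ and $\lambda_k$ for their values in direction $k$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We use the conventions $1/0=\infty$ and $1/\infty=0$.

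\section{General Location Parameter Problems with Cascaded Delays}\label{sec:general}

We first consider the estimation of $\vct c^\tr\vct\theta$ from $\vct x=\vct G\vct\theta+\vct w$, where $\vct G$ is any known matrix whose row space contains $\vct c$.

\begin{definition}[Effective Resistance]
For a vector $\vct\xi$ with nonnegative entries, let
\begin{equation}
\mathcal R(\vct\xi)=\min\Big\{\sum_i a_i^2\xi_i:\ \vct G^\tr\vct a=\vct c\Big\}.
\end{equation}
\end{definition}

This function is concave, nondecreasing in each entry, and homogeneous of degree one. A Cram\'er--Rao argument cannot be applied to a cascade directly, because its Fisher information is typically infinite. The following lemma makes it finite by revealing side information.

\begin{lemma}\label{lem:mix}
For every priority cascade $w$, there are side information $\mathcal S$ and a function $\xi\ge0$ of $\mathcal S$, stochastically at least as large as $\Xi$, with the following property. Conditioned on $\mathcal S$, the delay $w$ is constant if $\xi=0$, and has a density with Fisher information at most $40/\xi$ if $\xi>0$.
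\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
If the entries of $\vct w$ are independent priority cascades with resistances $\Xi_1,\Xi_2,\dots$, then every estimator $g$ satisfies
\begin{equation}
\sup_{\vct\theta}\E\big[g(\vct x)-\vct c^\tr\vct\theta\big]^2\ge\frac1{40}\,\E\,\mathcal R(\Xi_1,\Xi_2,\dots).
\end{equation}
\end{theorem}

We next turn to upper bounds. Consider three independent samples $x_i=\theta+X_i$, $x_i'=\theta'+X_i'$ and $z_i=\theta''+X_i''$, each of size $n\ge16$, in which all noise terms are i.i.d.\ copies of a real random variable $X$. We wish to estimate $\tau=\theta-\theta'$. Subscripts in parentheses denote increasing order statistics.

\begin{definition}[Multiband Filter]\label{def:filter}
Let $r$ and $m$ range over the powers of two in $[2,n/8]$. Compute the band differences and spacings
\begin{equation}
D_r=\frac1r\sum_{i=r+1}^{2r}\big(x_{(i)}-x'_{(i)}\big),\qquad \Delta_r=z_{(4r)}-z_{(r/2)},
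\end{equation}
and then
\begin{equation}
I_m=\sum_{r\ge m}\frac r{\Delta_r^2},\qquad T_m=\frac1{I_m}\sum_{r\ge m}\frac{rD_r}{\Delta_r^2},\qquad e_m=\sqrt{m/I_m}.
\end{equation}
If $\Delta_r=0$ for some $r\ge m$, set $e_m=0$ and $T_m=D_r$ for the largest such $r$. Start from $T_2$, and for $m=4,8,\dots$ in turn, move the current value to the nearest point of $[T_m-e_m,T_m+e_m]$. The final value is the estimate $\hat\tau$.
\end{definition}

The filter has no tuning parameters, and its cost is that of sorting. Its accuracy depends on how steeply the distribution function of $X$ rises.

\begin{definition}[Edge Profile]
Let $Q(u)=\inf\{x:\Pr(X\le x)\ge u\}$. For $\Lambda>1$, define
\begin{align}
\Gamma^\Lambda(\ell)&=\sup\{u\in(0,1):\ Q(u)-Q(u/\Lambda)\le\ell\},\\
\Psi^\Lambda(h)&=\int_0^1\Gamma^\Lambda(h/\sqrt v)\,dv=2h^2\int_h^\infty\Gamma^\Lambda(\ell)\,\ell^{-3}\,d\ell,
\end{align}
with $\sup\emptyset=0$. We omit the superscript when $\Lambda=48$.
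\end{definition}

Both functions are nondecreasing in their argument and nonincreasing in $\Lambda$.

\begin{lemma}\label{lem:filter}
For every law of $X$ and every $h>0$, the multiband filter has the following properties.
\begin{enumerate}[(i)]
\item $\Pr(|\hat\tau-\tau|>2h)\le C\exp(-cn\Psi(h))$.
\item If some interval of length $h$ has probability at least $1-q$ under $X$, then $\Pr(|\hat\tau-\tau|>2h)\le3\cdot2^nq^{n/32}$.
\end{enumerate}
\end{lemma}

It is known that the lower tail of a sum of independent nonnegative variables is controlled by their second moments \cite{maurer}. The next lemma is a statement of the same kind that involves the whole law of the sum of squares.

\begin{lemma}\label{lem:edge}
Let $X=w$ be any cascade delay, and let $\gamma(\ell)=\E e^{-\Xi/\ell^2}$. For all $\ell,h>0$ and $\Lambda>1$,
\begin{gather}
\big(\E e^{-w/\ell}\big)^2\ge\gamma(\ell)\,\E e^{-2w/\ell},\label{eq:moment}\\
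\Gamma^\Lambda\big(\ell\log(2\Lambda)\big)\ge\gamma(\ell)/4,\qquad\Psi^\Lambda\big(h\log(2\Lambda)\big)\ge\phi(h)/4.\label{eq:edge}
\end{gather}
\end{lemma}

\begin{theorem}[Error of the filter]\label{thm:tail}
If $X$ is any cascade delay, then for all $h>0$ the multiband filter satisfies
\begin{equation}
\Pr(|\hat\tau-\tau|>10h)\le C\exp(-cn\lambda(h)).
\end{equation}
\end{theorem}

When the law of $X$ is known, the samples $x'$ and $z$ can be simulated with $\theta'=\theta''=0$. This turns $\hat\tau$ into an estimator of $\theta$ from a single sample, which we call the \textit{reference filter}. It obeys the same bounds, and the law of its error does not depend on $\theta$.

\section{Minimax MSE for the POE Problem}\label{sec:poe}

Let $S_k(P)=\sum_{i=1}^P1/\Xi_{i,k}$ be the total conductance of $P$ independent packets in direction $k$. With each observation model we associate a resistance and an exponent.
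\begin{enumerate}
\item \textit{K-model}: The two directions act in parallel, and
\begin{equation}
R_K(P)=\E\,\frac1{S_1(P)+S_2(P)},\qquad\lambda_K=\max(\lambda_1,\lambda_2).
\end{equation}
\item \textit{S-model}: The two directions act in series, and
\begin{equation}
R_S(P)=\frac14\,\E\Big[\frac1{S_1(P)}+\frac1{S_2(P)}\Big],\qquad\lambda_S=\min(\lambda_1,\lambda_2).
\end{equation}
\item \textit{M-model}: Here
\begin{equation}
R_M(P)=\max\{R_K(P),\,R_S((B+1)P)\},\qquad\lambda_M=\min\{\lambda_K,\,(B+1)\lambda_S\}.
\end{equation}
\end{enumerate}
We define $\phi_K$, $\phi_S$ and $\phi_M$ from $\phi_1$ and $\phi_2$ in the same way as the exponents. Below, $\bullet$ stands for any of $K$, $S$ and $M$.

\begin{lemma}\label{lem:models}
There is a universal constant $L\ge1$ such that the following holds for arbitrary known cascade delays satisfying assumption (i). In each model, for every $P\ge C$ and $h>0$, some estimator satisfies
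\begin{equation}
\Pr(|\hat\delta-\delta|>Lh)\le C\exp(-cP\lambda_\bullet(h))
\end{equation}
for all values of the unknown parameters.
\end{lemma}

We can now state the main result.

\begin{theorem}[Minimax MSE]\label{thm:main}
There is a universal integer $C$ such that, under assumptions (i) and (ii), in each model and for all $P\ge1$ and $B\ge0$,
\begin{equation}
R_\bullet(40P)\le\frac{R_\bullet(P)}{40}\le\rho_\bullet(P),\qquad\rho_\bullet(CP)\le R_\bullet(P).
\end{equation}
The last inequality holds for arbitrary cascade delays.
\end{theorem}

Thus the number of exchanges needed for any target MSE is determined by the resistance up to a universal factor. In the M-model, it suffices to evaluate two simpler situations: one in which $d$ is known, and one in which the offset is known to have stayed constant over all blocks.

Phase requirements are often stated as an error limit that must be met with high probability. For these the answer is a single expectation.

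\begin{theorem}[Number of exchanges]\label{thm:budget}
Under assumptions (i) and (ii), let $P^*_\bullet$ be the least $P$ for which some estimator has $\Pr(|\hat\delta-\delta|>h)\le\alpha$ for all parameter values. If $0<\alpha\le1/16$ and $\phi_\bullet(h)\le1/500$, then
\begin{equation}
c\,\frac{\log(1/\alpha)}{\phi_\bullet(h)}\le P^*_\bullet\le C\,\frac{\log(1/\alpha)}{\phi_\bullet(h)}.
\end{equation}
\end{theorem}

The condition on $\phi_\bullet$ restricts attention to accuracies that a typical single packet cannot deliver. When $\phi_K(h)\le1/500$, the theorem shows that $P_M^*/P_K^*$ is within universal factors of
\begin{equation}
1+\frac{\max(\phi_1(h),\phi_2(h))}{(B+1)\min(\phi_1(h),\phi_2(h))}.
\end{equation}
Up to these factors, past blocks reduce the required block length in inverse proportion to their number, until that number reaches the imbalance between the two directions. Beyond this point they bring at most a constant gain. This quantifies the approach of the M-model to the K-model that was observed in \cite{gbkb}.

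The estimators of Lemma \ref{lem:models} use the delay distributions. Under symmetric traffic they are not needed. Given $P\ge32$ exchanges, let $n=\lfloor P/2\rfloor$. Apply Definition \ref{def:filter} with two disjoint sets of $n$ forward observations as $x$ and $z$, and with $n$ reverse observations as $x'$. Set $\hat\delta_P=\hat\tau/2$.

\begin{theorem}[Distribution-free estimation]\label{thm:blind}
There is a universal integer $C$ such that, for every network with symmetric traffic satisfying assumptions (i) and (ii), and for all $P\ge1$, $d$ and $\delta$,
\begin{equation}
\E\big(\hat\delta_{CP}-\delta\big)^2\le\rho_K(P)\le\rho_M(P)\le\rho_S(P).
\end{equation}
\end{theorem}

The competitor here knows the fixed delays and the delay law of every switch, while the filter knows neither these nor the number of switches. By Theorem \ref{thm:tail}, the same filter also attains the upper bound of Theorem \ref{thm:budget} under symmetric traffic, for all $h$ and $\alpha$ at once.

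\section{Minimax MSE under FIFO Queuing}\label{sec:fifo}

The upper bounds above hold for any independent nonnegative single-switch delays. Only the lower bounds use strict priority, and they extend to switches at which timing packets queue behind all earlier traffic.

\begin{corollary}\label{cor:fifo}
Replace assumption (ii) by the assumption that each queuing delay is a cascade whose terms are either of the form $UZ$ or stationary waiting times of M/G/1 FIFO queues with load at most $\eta<1$. Let $\kappa=(1-\eta)^2/(1+\eta)$. Then Theorem \ref{thm:lower}, for such cascades, holds with $\kappa/40$ in place of $1/40$. Theorems \ref{thm:main}--\ref{thm:blind} hold with all their constants replaced by constants that depend only on $\eta$.
\end{corollary}

\section{Examples}\label{sec:examples}

The upper bound constants produced by our proofs are large, and we have not optimized them. The following examples therefore concern orders of magnitude and mechanisms, rather than numerical prediction.
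\begin{enumerate}[1.]
\item \textit{No conventional filter satisfies Theorem \ref{thm:blind}}: Consider symmetric traffic over three saturated switches, with waits uniform on $[0,1]$, $[0,\varepsilon]$ and $[0,\varepsilon]$, where $\varepsilon=P^{-1/4}$. The sample mean and median have MSE of order $1/P$. The distribution function of the delay equals $x^3/(6\varepsilon^2)$ for $0\le x\le\varepsilon$, so the sample minimum has MSE of order $(\varepsilon^2/P)^{2/3}=1/P$. By symmetry, so does the sample maximum. On the other hand,
\[
\phi(h)\ge\max\Big\{\frac{\varepsilon h^2}{h^2+3\varepsilon^2},\ \frac{h^2}{h^2+3}\Big\},
\]
and integrating Theorem \ref{thm:tail} shows that the multiband filter has MSE $O(\varepsilon/P)=O(P^{-5/4})$. Choosing the best of the four conventional filters can therefore lose a power of $P$, even with three switches.

\item \textit{Which packets matter}: One scenario of \cite{gbkb} has 20 gigabit switches at $80\%$ load. Frames of 64, 576 and 1518 bytes make up $80\%$, $5\%$ and $15\%$ of that load. The mean resistance is about $125\,\mu\mathrm s^2$. A packet finds all links idle with probability $0.2^{20}\approx10^{-14}$, which is negligible. However, it avoids all frames longer than 64 bytes with probability $0.84^{20}\approx0.03$, and its mean resistance is then about $1.3\,\mu\mathrm s^2$. These $3\%$ of the packets alone supply about three times the conductance that all packets would supply if each had the mean resistance. This is consistent with the large advantage of the minimax estimator reported for this scenario.
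\end{enumerate}

\section{Conclusions}

For cascades of priority switches with independent delays, we showed that the minimax MSE of phase offset estimation is an expected effective resistance, up to a universal factor in the number of packets. The network enters only through the law of the sum of the squared single-switch waits. The same quantity determines the number of exchanges needed for a stringent accuracy requirement, and the value of past timestamps. Under symmetric traffic, one filter attains these limits up to constants without any knowledge of the network. It remains open to find the best constants, to remove the dependence on load for FIFO switches, and to treat inline traffic.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:mix}]
Consider one switch, with $W=UZ$. Toss a coin whose probability of heads is $U$ until it has shown at least two heads and at least two tails. Let $\nu\ge4$ be the number of tosses, which is independent of $Z$. The number of heads in $k$ tosses is uniform on $\{0,\dots,k\}$, so $\Pr(\nu>k)=4/(k+1)$ for $k\ge3$. Hence $\Pr(4/\nu\le t)\le t$, which says that $4/\nu$ is stochastically at least $U$.

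Given the tosses, $U$ has law $\mathrm{Beta}(3,\nu-1)$ or $\mathrm{Beta}(\nu-1,3)$. For $a,b>2$, the Fisher information for location of the $\mathrm{Beta}(a,b)$ density is
\[
\E\Big[\frac{a-1}{U^2}+\frac{b-1}{(1-U)^2}\Big]=(a+b-1)(a+b-2)\Big(\frac1{a-2}+\frac1{b-2}\Big).
\]
In our case this equals $\nu(\nu+1)(1+1/(\nu-3))\le5\nu^2/2$. Given the tosses and $Z>0$, the Fisher information of $W$ is therefore at most $40/(4Z/\nu)^2$.

Let $\mathcal S$ consist of the $Z_j$ and the tosses at all switches, and put $\xi=\sum_j(4Z_j/\nu_j)^2$. Then $\xi$ is stochastically at least $\Xi$. The $W_j$ remain independent given $\mathcal S$, and those with $Z_j=0$ vanish. Stam's inequality \cite{stam} states that $1/I(X+Y)\ge1/I(X)+1/I(Y)$ for independent variables with finite Fisher informations. Applying it to the remaining terms proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
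Give $\vct\theta$ the prior $N(\vct0,\omega\vct I)$, and reveal the side information of Lemma \ref{lem:mix} for every entry of $\vct w$. Condition on it, and write $\mathcal R=\mathcal R(\vct\xi)$. Suppose that $\mathcal R>0$, and let $\vct a$ attain the minimum. By the Lagrange condition, there is a vector $\vct v$ with $(\vct G\vct v)_i=\xi_ia_i$ for all $i$. Then $\vct c^\tr\vct v=\vct a^\tr\vct G\vct v=\mathcal R$.

Write $\vct\theta=\vct\theta^\perp+t\vct v$ with $\vct\theta^\perp$ orthogonal to $\vct v$, and reveal $\vct\theta^\perp$ as well. The remaining parameter has law $t\sim N(0,\omega/|\vct v|^2)$. Observations with $\xi_i=0$ do not depend on $t$. The others have total Fisher information about $t$ at most $\sum_i(\xi_ia_i)^2\,40/\xi_i=40\mathcal R$.

The van Trees inequality \cite{gl} states that the Bayes MSE for $t$ is at least the reciprocal of the sum of the Fisher informations of the data and of the prior. Since $\vct c^\tr\vct\theta=\vct c^\tr\vct\theta^\perp+t\mathcal R$, the conditional Bayes MSE of $g$ is at least
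\[
\frac{\mathcal R^2}{40\mathcal R+|\vct v|^2/\omega}.
\]
The maximum MSE is at least the Bayes MSE for every $\omega$. Letting $\omega\to\infty$, Fatou's lemma gives the lower bound $\E\mathcal R(\vct\xi)/40$. Finally, the $\xi_i$ are independent, each is stochastically at least $\Xi_i$, and $\mathcal R$ is nondecreasing.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:filter}]
(i) Represent each noise term as $Q(U)$ with $U$ uniform. Let $\mathcal G_m$ be the event that, in all three samples,
\[
\frac{2r}{3n}\le U_{(r)}\le\frac{4r}{3n}\qquad\text{for every power of two } r\in[m/2,n/2].
\]
By the binomial Chernoff bounds, each single inequality fails with probability at most $e^{-r/22}$. Hence $\Pr(\mathcal G_m^c)\le Ce^{-cm}$. Put $z_r^-=X''_{(r/2)}$ and $z_r^+=X''_{(4r)}$, so that $\Delta_r=z_r^+-z_r^-$. On $\mathcal G_m$, for every band $r\ge m$,
\begin{equation}
Q\Big(\frac r{3n}\Big)\le z_r^-\le X_{(r)}\le X_{(2r)}\le z_r^+\le Q\Big(\frac{16r}{3n}\Big),\label{eq:sandwich}
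\end{equation}
and the same holds with $X'$ in place of $X$.

We first show that
\begin{equation}
\Pr(|T_m-\tau|>e_m)\le Ce^{-cm}.\label{eq:cover}
\end{equation}
Condition on a third sample that satisfies its part of $\mathcal G_m$. If $\Delta_r=0$ for some $r\ge m$, then \eqref{eq:sandwich} gives $T_m=\tau$ on $\mathcal G_m$. Otherwise, let $[\,\cdot\,]_r$ denote projection onto $[z_r^-,z_r^+]$, and define
\[
\Phi(\vct X)=\sum_{r\ge m}\frac1{\Delta_r^2}\sum_{i=r+1}^{2r}[X_{(i)}]_r,\qquad g(x)=\sum_{r\ge m}\frac{\mathbf 1\{x<z_r^+\}}{\Delta_r}.
\]
On $\mathcal G_m$ we have $I_m(T_m-\tau)=\Phi(\vct X)-\Phi(\vct X')$.

Lowering one entry of a sample cannot raise any order statistic, and lowers their sum by exactly the amount of the change. Applied to the projected sample, this shows that moving one entry from $+\infty$ to $x$ lowers $\Phi$ by an amount in $[0,g(x)]$. Put $a_r=\sqrt r/\Delta_r$, so that $\sum_{r\ge m}a_r^2=I_m$. By the Cauchy--Schwarz inequality, $\sup g\le\sqrt{2I_m/m}$. Also, $\Pr(X<z_r^+)\le16r/(3n)$ by \eqref{eq:sandwich}, so
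\[
n\,\E g(X)^2\le\frac{16}3\sum_{r,r'\ge m}a_ra_{r'}\sqrt{\frac{\min(r,r')}{\max(r,r')}}\le\frac{16}3(3+2\sqrt2)I_m\le32I_m.
\]
Reveal $X_1,\dots,X_n$ in order. Given the past, the $i$th martingale increment of $\Phi$ has the form $\E\zeta(X_i)-\zeta(X_i)$ with $0\le\zeta\le g$. We have $e^t\le1+t+t^2$ for $|t|\le1$. Hence, whenever $|s|\sup g\le1$,
\[
\E\exp\big(s(\Phi(\vct X)-\Phi(\vct X'))\big)\le\exp\big(2ns^2\E g(X)^2\big)\le\exp(64s^2I_m).
\]
The choices $s=\pm\sqrt{m/I_m}/128$ give $\Pr(|\Phi(\vct X)-\Phi(\vct X')|>\sqrt{mI_m})\le2e^{-m/256}$. This proves \eqref{eq:cover}.

Summing \eqref{eq:cover}, we find that with probability at least $1-Ce^{-cm}$, all the intervals $[T_{m'}-e_{m'},T_{m'}+e_{m'}]$ with $m'\ge m$ contain $\tau$. On this event the error after step $m$ is at most $2e_m$. Later projections onto intervals containing $\tau$ cannot increase it, so $|\hat\tau-\tau|\le2e_m$.

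It remains to bound $e_m$ on $\mathcal G_m$. Suppose that $8m/n\le u<1$ and $Q(u)-Q(u/48)\le\ell$. The power of two $r$ with $8r/n\le u<16r/n$ lies in $[m,n/8]$, and \eqref{eq:sandwich} gives $\Delta_r\le\ell$. Therefore
\[
n\Gamma(\ell)\le8m+16\sum_{r\ge m}r\,\mathbf 1\{\Delta_r\le\ell\}.
\]
Setting $\ell=h/\sqrt v$ and integrating over $v\in(0,1)$ yields $n\Psi(h)\le8m+16h^2I_m$. If $n\Psi(h)<48$, claim (i) is trivial for a large enough $C$. Otherwise, choose $m$ with $24m\le n\Psi(h)<48m$. Then $I_m\ge m/h^2$, so $e_m\le h$, and (i) follows.

(ii) Let $r\in(n/16,n/8]$ be the largest band. The last projection guarantees that $|\hat\tau-\tau|\le|D_r-\tau|+\Delta_r$. The right side involves only order statistics with ranks in $(n/32,n/2]$. If each sample has fewer than $n/32$ noise terms outside the given interval, all these order statistics lie inside it, and the error is at most $2h$. For each sample, this condition fails with probability at most $2^nq^{n/32}$.
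\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:edge}]
For $x\ge0$ we have $(1-e^{-x})^2\le1-e^{-x^2}$. This is clear for $x\ge1$. For $x\le1$, concavity gives $1-e^{-x^2}\ge x(1-e^{-x})\ge(1-e^{-x})^2$. Equivalently,
\[
e^{-x^2}+e^{-2x}\le2e^{-x}.
\]
Take $x=W_j/\ell$, take expectations, and apply the inequality of arithmetic and geometric means to obtain
\[
\E e^{-W_j^2/\ell^2}\ \E e^{-2W_j/\ell}\le\big(\E e^{-W_j/\ell}\big)^2.
\]
Multiplying over $j$ gives \eqref{eq:moment}.

Write $\gamma=\gamma(\ell)$ and $p(u)=e^{-Q(u)/\ell}$. By the Cauchy--Schwarz inequality and \eqref{eq:moment},
\[
\int_0^{\gamma/4}p\le\Big(\frac\gamma4\int_0^1p^2\Big)^{1/2}\le\frac12\int_0^1p.
\]
If $p(u)<p(u/\Lambda)/(2\Lambda)$ held for every $u\in[\gamma/4,1)$, we would obtain the contradiction
\[
\frac12\int_0^1p\le\int_{\gamma/4}^1p<\frac1{2\Lambda}\int_0^1p(u/\Lambda)\,du\le\frac12\int_0^1p.
\]
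Hence some $u\in[\gamma/4,1)$ satisfies $Q(u)-Q(u/\Lambda)\le\ell\log(2\Lambda)$, which is the first part of \eqref{eq:edge}. The second part follows by integration, since $\int_0^1e^{-vt}dv\ge1/(1+t)$ gives $\int_0^1\gamma(h/\sqrt v)\,dv\ge\phi(h)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tail}]
Since $\log96<5$, Lemmas \ref{lem:filter}(i) and \ref{lem:edge} give the bound $C\exp(-cn\phi(h))$. Let $q=1-\phi(h)$. If $q\ge2^{-70}$, then $\phi(h)\ge c\lambda(h)$ and we are done.

Suppose that $q<2^{-70}$, and put $\sigma=\sum_j\E\min(1,W_j^2/h^2)$. The inequalities $\frac12\min(1,t)\le1-e^{-t}\le2t/(1+t)$ give
\[
e^{-4q}\le1-2q\le\gamma(h)=\prod_j\E e^{-W_j^2/h^2}\le e^{-\sigma/2},
\]
so $\sigma\le8q$. Let $\mu=\sum_j\E[W_j;W_j\le h]$. Truncation and Chebyshev's inequality give
\[
\Pr(|w-\mu|>h)\le\sum_j\Pr(W_j>h)+\frac1{h^2}\sum_j\E[W_j^2;W_j\le h]=\sigma.
\]
By Lemma \ref{lem:filter}(ii), the error exceeds $4h$ with probability at most $3\cdot2^n(8q)^{n/32}\le3q^{n/64}=3e^{-n\lambda(h)/64}$.
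\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:models}]
Fix $h$. By symmetry, assume that $\lambda_1(h)\le\lambda_2(h)$. The reference filter, applied to the current reverse packets, estimates $d-\delta$ within $10h$ except with probability $C\exp(-cP\lambda_2(h))$. This settles the K-model. The S-model is the M-model with $B=0$. For the M-model it remains to estimate $2d$ within $Ch$, except with probability
\begin{equation}
C\exp\big(-c(B+1)P\lambda_1(h)\big).\label{eq:goal}
\end{equation}
We use large universal constants $C_0$, $A$ and $C_1\ge A$, which are specified below. We take $P\ge C_1$. We may also assume that $P\lambda_2(h)\ge C_1$, since otherwise the lemma is trivial for a large enough $C$. As $\phi\ge\frac12\min(1,\lambda)$, it follows that $P\phi_2(h)\ge C_1/2$.

Suppose first that $P\lambda_1(h)\ge C_0$. In each block, add the outputs of the reference filters for the two directions. The sum is within $20h$ of $2d$, except with a probability $q\le C\exp(-cP\lambda_1(h))$. Choose $C_0$ so that $4q\le\exp(-cP\lambda_1(h)/2)$. A median of the $B+1$ independent sums fails with probability at most $2^{B+1}q^{(B+1)/2}$, which gives \eqref{eq:goal}.

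Now suppose that $P\lambda_1(h)<C_0$. A single block then need not locate $d$, and we must accumulate weak evidence from many blocks. In each block we construct statistics $d+\delta_b+\epsilon_1$ and $d-\delta_b+\epsilon_2$, whose errors are independent and have known laws. We then apply the filter to their sums.

\textit{Step 1: the reverse direction.} We construct $\epsilon_2$ so that
\begin{equation}
\Pr(\epsilon_2\le10h)\ge\tfrac12,\qquad\E e^{-\epsilon_2/\ell}\le4\quad\text{for all }\ell\ge8h.\label{eq:lefttail}
\end{equation}
In this step $\phi$, $\gamma$, $\Xi$ and $w$ refer to the reverse direction. Let $t\ge1$ be the smallest power of two with $\phi(2th)<2\phi(th)$, which exists because $0<\phi\le1$. Put $x=th$. For powers of two $t'\le t$ we have $\phi(t'h)\ge t'\phi(h)$. If $C_1$ is large enough, the error $\epsilon'$ of the reference filter therefore satisfies
\begin{equation}
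\Pr(|\epsilon'|>10t'h)\le e^{-5t'}\qquad\text{for these }t'.\label{eq:fine}
\end{equation}
For $s\ge5$ we have $1/(1+s/4)\ge\frac83/(1+s)$. Taking $s=\Xi/x^2$ gives
\[
2\phi(x)>\phi(2x)\ge\tfrac83\big(\phi(x)-\Pr(\Xi<5x^2)\big).
\]
Hence $\Pr(\Xi<5x^2)\ge\phi(x)/4$, and so $\gamma(x)\ge e^{-5}t\phi(h)/4$. In particular, $P\gamma(x)/t\ge cC_1$. For large $C_1$ we can thus form $t$ disjoint groups of $n=\lfloor P/t\rfloor$ packets, with $n\gamma(x)\ge32$.

In each group, estimate the location by $-x\log\big(\sum_ie^{-y_i/x}/(n\E e^{-w/x})\big)$, and call the error $\zeta$. Then $e^{-\zeta/x}$ has mean one, and by \eqref{eq:moment} its variance is at most $1/32$. The Markov and Chebyshev inequalities give $\Pr(\zeta<-y)\le e^{-y/x}$ and $\Pr(\zeta>x)\le1/8$. The error $\epsilon''$ of a median of the $t$ group estimates therefore satisfies
\[
\Pr(\epsilon''>x)\le\tfrac14,\qquad\Pr(\epsilon''<-y)\le2^te^{-y/(2h)}\quad(y\ge0).
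\]
Take the larger of the reference filter output and this median minus $x$. Its error is $\epsilon_2=\max(\epsilon',\epsilon''-x)$, and the first part of \eqref{eq:lefttail} follows. Moreover,
\[
\Pr(\epsilon_2<-y)\le e^{-y/(4h)}\qquad\text{for all }y\ge10h.
\]
For $y<10x$ this is \eqref{eq:fine} with $10t'h\le y<20t'h$. For $y\ge10x$ it follows from $2^te^{-(y-x)/(2h)}\le e^{-y/(4h)}$. Integrating the tail bound gives $\E e^{-\epsilon_2/\ell}\le e^{5/4}+e^{-5/4}<4$ for $\ell\ge8h$.

\textit{Step 2: adding $\epsilon_2$ preserves edges.} Let $\epsilon_1$ be independent of $\epsilon_2$, with distribution function $F$. Write $\tilde F$, $\tilde\Gamma$ and $\tilde\Psi$ for the distribution function and the profiles of $\epsilon_1+\epsilon_2$. We claim that, for $\ell\ge8h$ and any $x_0$ with $F(x_0)>0$,
\begin{equation}
F(x_0-\ell)\le F(x_0)/100\quad\Longrightarrow\quad\tilde\Gamma(13\ell)\ge F(x_0)/2.\label{eq:preserve}
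\end{equation}
Let $x_1$ maximize $F(x)e^{-x/\ell}$ over $x\ge x_0$. It exists because $F$ is bounded and upper semicontinuous. Put $v=F(x_1)\ge F(x_0)$. Considering the ranges $x\le x_0-\ell$, $x_0-\ell<x<x_0$ and $x\ge x_0$ separately, we see that
\[
F(x)\le v/100+v\,e^{1+(x-x_1)/\ell}\qquad\text{for all }x.
\]
By \eqref{eq:lefttail},
\[
\tilde F(x_1-11\ell)\le v/100+4ve^{-10}<v/96,\qquad\tilde F(x_1+10h)\ge v/2.
\]
The quantiles of $\tilde F$ at $v/2$ and $v/96$ thus differ by at most $13\ell$, which proves \eqref{eq:preserve}.

\textit{Step 3: the forward direction.} Let $Q$ be the quantile function of the forward delay, and let $\Gamma^*$ and $\Psi^*$ be its profiles with $\Lambda=200$. Put $h'=8h$. Since $\log400<8$, Lemma \ref{lem:edge} gives $\Psi^*(h')\ge\phi_1(h)/4$. Choose $A\ge1$ so that the bound in Lemma \ref{lem:filter}(i) is at most $1/200$ whenever $n\Psi\ge A$. Let $\ell_0=\inf\{\ell\ge h':P\Gamma^*(\ell)\ge A\}$, and split $\Psi^*(h')=J_1+J_2$, where
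\[
J_1=2h'^2\int_{h'}^{\ell_0}\Gamma^*(\ell)\ell^{-3}d\ell,\qquad J_2=2h'^2\int_{\ell_0}^\infty\Gamma^*(\ell)\ell^{-3}d\ell.
\]

If $J_1\ge J_2$, use the minimum of $n=\lfloor P/A\rfloor$ forward observations. For $\ell\in[h',\ell_0)$ with $\Gamma^*(\ell)>0$, choose $u\ge\Gamma^*(\ell)/2$ with $Q(u)-Q(u/200)\le\ell$. Then $nu\le1$. At $x_0=Q(u)$, the distribution function of the error satisfies
\[
F(x_0)\ge1-(1-u)^n\ge nu/2,\qquad F(x_0-2\ell)\le nu/200.
\]
By \eqref{eq:preserve}, $\tilde\Gamma(26\ell)\ge n\Gamma^*(\ell)/8$. Integration gives $\tilde\Psi(26h')\ge nJ_1/8\ge cP\phi_1(h)$.

If $J_2>J_1$, use the reference filter, and define $H=h'\sqrt{A/(PJ_2)}$. Since $P\Gamma^*\ge A$ beyond $\ell_0$, we have $PJ_2\ge Ah'^2/\ell_0^2$, and so $H\le\ell_0$. Consequently,
\[
P\Psi^*(H)\ge PJ_2H^2/h'^2=A.
\]
The profile with $\Lambda=48$ is at least $\Psi^*$, so $\Pr(|\epsilon_1|>2H)\le1/200$. Applying \eqref{eq:preserve} with $x_0=2H$ and $\ell=5\max(H,h')$ gives $\tilde\Gamma(65\max(H,h'))\ge1/4$. Hence
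\[
\tilde\Psi(65h')\ge\tfrac14\min(1,h'^2/H^2)=\tfrac14\min(1,PJ_2/A)\ge cP\phi_1(h),
\]
where the last step uses $J_2\ge\phi_1(h)/8$ and $P\phi_1(h)<C_0$.

\textit{Step 4: combining the blocks.} In both cases $\tilde\Psi(65h')\ge cP\phi_1(h)\ge cP\lambda_1(h)$, because $\lambda_1(h)<C_0$. The offsets cancel in the sum of the two statistics of a block. The $B+1$ sums are therefore i.i.d.\ copies of $2d+\epsilon_1+\epsilon_2$, with a known noise law. Lemma \ref{lem:filter}(i) holds for every law, so the reference filter applied to these sums attains \eqref{eq:goal}. If $B+1<16$, then \eqref{eq:goal} is trivial, since $P\lambda_1(h)<C_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The inequality $1/(s_1+\dots+s_k)\le k^{-2}\sum_i1/s_i$ shows that
\begin{equation}
R_\bullet(kP)\le R_\bullet(P)/k\qquad\text{for every integer }k\ge1.\label{eq:scale}
\end{equation}

\textit{Lower bound.} In the K-model and the S-model, the effective resistances are $1/(S_1+S_2)$ and $(1/S_1+1/S_2)/4$, respectively, so Theorem \ref{thm:lower} applies. In the M-model, fixing $d,\delta_1,\dots,\delta_B$ shows that $\rho_M(P)\ge\rho_K(P)$. Restricting to $\delta_0=\dots=\delta_B$ shows that $\rho_M(P)\ge\rho_S((B+1)P)$. Together with \eqref{eq:scale}, this proves the lower bounds.

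\textit{Upper bound.} Suppose that $n\ge C$ exchanges per block are available. Let $\beta(h)=C\exp(-cn\lambda_\bullet(h))$ be the bound of Lemma \ref{lem:models}, which is nonincreasing in $h$. We first show that
\begin{equation}
\rho_\bullet(n)\le C\int_0^\infty h\beta(h)\,dh.\label{eq:integral}
\end{equation}
Assume that the integral is finite. For each integer $j$, let $\mathcal I_j$ be the closed interval of radius $L2^j$ around the estimator of Lemma \ref{lem:models} for $h=2^j$. By the Borel--Cantelli lemma, almost surely all $\mathcal I_j$ with large $j$ contain $\delta$. The nonempty sets among $\bigcap_{i\ge j}\mathcal I_i$, $j\in\mathbb Z$, are nested compact intervals. Let $\hat\delta$ be the midpoint of their intersection. If $\delta\in\mathcal I_i$ for all $i\ge j$, then $|\hat\delta-\delta|\le2L2^j$. Therefore
\[
\E(\hat\delta-\delta)^2\le16L^2\sum_j4^j\sum_{i\ge j}\beta(2^i)\le C\sum_i4^i\beta(2^i),
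\]
and \eqref{eq:integral} follows from the monotonicity of $\beta$.

Next, let $\Xi_1,\Xi_2,\dots$ be any finite collection of independent cascade resistances, with exponents $\lambda^{(i)}$, and put $S=\sum_i1/\Xi_i$. Then
\[
\exp\Big(-\sum_i\lambda^{(i)}(h)\Big)=\E\prod_i\frac1{1+h^2/\Xi_i}\le\E\frac1{1+h^2S}.
\]
Squaring, applying Jensen's inequality and integrating, we obtain
\begin{equation}
\int_0^\infty2h\exp\Big(-2\sum_i\lambda^{(i)}(h)\Big)dh\le\E\int_0^\infty\frac{2h\,dh}{(1+h^2S)^2}=\E\frac1S.\label{eq:resist}
\end{equation}
Take $n=C_2P$, where $C_2$ is a large universal integer. In the M-model,
\[
\beta\le C\big[e^{-2P(\lambda_1+\lambda_2)}+e^{-2(B+1)P\lambda_1}+e^{-2(B+1)P\lambda_2}\big].
\]
In the K-model only the first term is needed, and in the S-model only the last two, with $B=0$. By \eqref{eq:integral} and \eqref{eq:resist}, $\rho_\bullet(C_2P)\le C_3R_\bullet(P)$ for a universal integer $C_3$. Replacing $P$ by $C_3P$ and using \eqref{eq:scale} completes the proof.
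\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:budget}]
The upper bound follows from Lemma \ref{lem:models} at accuracy $h/L$, since $\lambda_\bullet(h/L)\ge\phi_\bullet(h)/L^2$.

For the lower bound, let $\mathsf H^2$ denote one minus the Hellinger affinity. A density with Fisher information $I$ and its shift by $a>0$ satisfy $\mathsf H^2\le\min(1,a^2I/8)$. By Lemma \ref{lem:mix} and the joint convexity of $\mathsf H^2$, a priority cascade and its shift by $a$ satisfy
\begin{equation}
\mathsf H^2\le\E\min(1,5a^2/\xi)\le6\,\E\frac{a^2}{a^2+\xi}\le6\phi(a).\label{eq:hell}
\end{equation}
We compare two parameter values whose offsets $\delta$ differ by $3h$.

If $\phi_\bullet(h)=\phi_K(h)$, change only $\delta_0$. This shifts $2P$ observations by $3h$, each with $\mathsf H^2\le54\phi_K(h)$. Otherwise $\phi_\bullet(h)=(B+1)\phi_S(h)$. In that case increase every $\delta_b$ by $3h$, and change $d$ by $\pm3h$ so that only the direction with the smaller $\phi_k(h)$ is affected. This shifts $(B+1)P$ observations by $6h$, each with $\mathsf H^2\le216\phi_S(h)$.

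In both cases each $\mathsf H^2$ is at most $1/2$, and their sum is at most $216P\phi_\bullet(h)$. The affinity of the two joint laws is thus at least $\exp(-432P\phi_\bullet(h))$. The two error probabilities of any test sum to at least half the squared affinity. An estimator with accuracy $h$ provides a test, so $\alpha\ge\frac14\exp(-864P\phi_\bullet(h))$. For $\alpha\le1/16$, this is the claimed bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:blind}]
Here $\tau=2\delta$ and $\lambda_1=\lambda_2=\lambda$. Integrating Theorem \ref{thm:tail} and using \eqref{eq:resist}, we obtain for a large universal integer $C_2$
\[
\E(\hat\delta_{C_2P}-\delta)^2\le C\int_0^\infty h\,e^{-4P\lambda(h)}dh\le C_3R_K(P),
\]
where $C_3$ is a universal integer. Replace $P$ by $40C_3P$. By \eqref{eq:scale} and Theorem \ref{thm:main}, the right side is then at most $R_K(P)/40\le\rho_K(P)$. The inequality $\rho_K\le\rho_M$ was shown above, and $\rho_M\le\rho_S$ holds because past blocks may be ignored.
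\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:fifo}]
By the Pollaczek--Khinchine formula \cite{asmussen}, the stationary wait in an M/G/1 FIFO queue with load $u$ is $W=Y_1+\dots+Y_\nu$. Here $\Pr(\nu=k)=(1-u)u^k$ for $k\ge0$, and the $Y_i$ are i.i.d.\ residual service times, independent of $\nu$. They have a nonincreasing density. If we add $\nu$ to the side information, Lemma \ref{lem:mix} therefore holds with $W^2$ replaced by $V=\sum_{i\le\nu}Y_i^2$. We claim that
\begin{equation}
\E\min(V,t)\ge\E\min(\kappa W^2,t)\qquad\text{for all }t>0.\label{eq:icv}
\end{equation}
On the event that $Y_i^2\ge t$ for some $i\le\nu$, the left integrand equals $t$, so the inequality holds there pointwise. Conditioned on the complement, $W$ is again a geometric sum, with parameter $u'=u\Pr(Y_1^2<t)\le\eta$ and summands $Y_i'<\sqrt t$. Under this conditioning,
\[
\E\min(V,t)\ge u'\,\E Y_1'^2,\qquad\E W^2\le\E\nu^2\ \E Y_1'^2=\frac{u'(1+u')}{(1-u')^2}\,\E Y_1'^2\le\frac{u'}\kappa\,\E Y_1'^2.
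\]
This proves \eqref{eq:icv}.

It follows that $\E f(V)\ge\E f(\kappa W^2)$ for every nonnegative, nondecreasing, concave $f$. Both $\mathcal R$ and $\xi/(a^2+\xi)$ are functions of this type in the contribution of each single switch. Replacing these independent contributions one at a time, we obtain the lower bound $\kappa\,\E\mathcal R(\Xi_1,\Xi_2,\dots)/40$ in Theorem \ref{thm:lower}, and the bound $6\phi(a)/\kappa$ in \eqref{eq:hell}. These are the only places where assumption (ii) was used.
\end{IEEEproof}

\end{document}
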